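# Efficient Estimation of Economic Capital from Twisted and Untwisted Samples of a Light-Tailed i.i.d. Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The economic capital (EC) of a loss is an extreme quantile minus the mean. Li, Kaplan, and Nakayama (2024) compared Monte Carlo estimators of the EC when the loss is a sum of $m$ i.i.d. light-tailed summands obeying a smoothness condition and the quantile level is $1-e^{-\beta m}$. Their smallest relative error, of order $m^{-1/2}$, is achieved by measure-specific importance sampling (MSIS), which draws one exponentially twisted sample and one untwisted sample. Under their assumptions, we find the exact asymptotics of their estimators' variances and remove a parameter restriction from their main theorem. We then determine the best use of the MSIS sample, for a fixed sampling allocation, in the local asymptotic minimax sense and including the constant. If only the losses are recorded, MSIS is optimal as $m$ and the sample size grow. If the summands are also recorded, a new pooled estimator is optimal, with the same order but a strictly smaller constant. If in addition the mean, or one value of the moment generating function sufficiently near zero, is available, the pooled estimator has relative error of order $m^{-3/2}$, which is again optimal.

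*Key words:* economic capital, value-at-risk, importance sampling, local asymptotic minimax bound.

## 1. Introduction

Let $Y$ be the loss of a portfolio, with mean $\mu$ and $p$-quantile $\xi$. The *economic capital* (EC) $\eta=\xi-\mu$, with $p$ close to 1, measures the reserve needed against unexpected losses. Its two terms call for different simulation methods. *Simple random sampling* (SRS) seldom reaches the quantile, while *importance sampling* (IS) aimed at the quantile seldom visits the mean.

Li, Kaplan, and Nakayama (2024), abbreviated LKN, compare SRS and IS with three ways of combining them. These are *measure-specific IS* (MSIS; Goyal et al. 1992), *IS with a defensive mixture* (ISDM; Hesterberg 1995), and a *double estimator* (DE). Their main result, Theorem 5, treats a sum of $m$ independent and identically distributed (i.i.d.) light-tailed summands with $p=1-e^{-\beta m}$, a regime due to Glynn (1996). It shows that MSIS has *relative error* (RE) of order $m^{-1/2}$ and that none of the other methods is shown to do better. It also shows that optimally weighted DE is asymptotically equivalent to MSIS, under a restriction on $\beta$ that their numerical results suggest can be weakened.

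The theorem does not say whether some other estimator can beat MSIS. We settle this for all estimators computed from the MSIS sample, in the same model and under the same assumptions (Section 2). The answer depends on what information is kept, as Table 1 shows.

**Table 1.** Locally asymptotically minimax accuracy from the MSIS sample with a fixed allocation, as $m\to\infty$ (and, in the first row, as the sample size grows). The constants satisfy $0<v_1<v_0$ and $v_2>0$. WNRE is the work-normalized RE.

| Information used | Optimal estimator | Asymptotic variance | RE | WNRE |
|---|---|---|---|---|
| Losses and likelihood ratios | MSIS | $v_0m$ | $\Theta(m^{-1/2})$ | $\Theta(1)$ |
| Also the individual summands | $\mathrm{PE}_1$ (new) | $v_1m$ | $\Theta(m^{-1/2})$ | $\Theta(1)$ |
| Also the mean, or the moment generating function at one point of size $o(1/m)$ | $\mathrm{PE}_2$ (new) | $v_2/m$ | $\Theta(m^{-3/2})$ | $\Theta(1/m)$ |

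We make three contributions.

- Theorem 1 replaces the variance bounds in LKN's Theorem 5 by asymptotic equalities and removes the restriction on $\beta$.
- Theorem 2 analyzes the new *pooled estimators* (PE). The first needs no information beyond that generated by MSIS. The second needs one more number and reduces the variance by a factor of order $m^2$. This gain is not explained by knowledge of the mean alone: inserting the exact mean into MSIS gives RE of order only $m^{-3/4}$. The limit theorem for PE holds as $m\to\infty$ along every sequence of sample sizes, bounded or not.
- Theorem 3 proves that the three rows of Table 1 cannot be improved. In particular, some extra information is necessary to beat the order $m^{-1/2}$.

Several ingredients come from earlier work. Our tail estimates use the method of Bahadur and Ranga Rao (1960). Chan and Lai (2007) show that mixtures of exponential twists estimate the tail probability with relative variance of order at least $\sqrt m$, and Nakayama and Tuffin (2024) examine the RE of quantile estimators in several regimes. State-dependent twisting gives bounded RE for the tail probability (Blanchet et al. 2009), and Fourier-based IS gives vanishing RE (Agarwal et al. 2013). These last two methods need the moment generating function on a continuum of arguments, whereas we use at most two of its values.

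Estimating the law of a sum from the empirical law of its summands is also an established idea; see Feuerverger (1989), Krätschmer and Zähle (2011), and Huang et al. (2023). It is related to the product-form estimators of Kuntz et al. (2022). Grübel and Hermesmeier (1999) combine twisting with the fast Fourier transform (FFT). Our regression step is that of Owen and Zhou (2000), whose efficiency is studied by Tan (2004). To our knowledge, the new elements are the centered convolution of a twisted sample, its expansion uniformly in the sample size, and the matching lower bounds for the EC.

Section 2 gives the framework and Section 3 reviews the existing methods. Section 4 constructs the pooled estimators. Section 5 states the theorems, Section 6 gives an example, and Section 7 concludes. The proofs are in Appendices A–D.

## 2. Mathematical Framework

### 2.1. Model and Assumptions

The loss is $Y=X_1+\cdots+X_m$, where the $X_j$ are i.i.d. with distribution $G_0$, mean $\mu_0$, and variance $\sigma_0^2$. Write $E_0$ for expectation under $G_0$ and $E_G$ for expectation under the joint law. Let $M_0$ be the moment generating function (MGF) of $G_0$, let $Q_0=\ln M_0$, and let $\Delta^\circ$ be the interior of the set on which $M_0$ is finite.

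For a fixed $\beta>0$, the quantile level is $p=1-e^{-\beta m}$. We write $\xi_m$ for the $p$-quantile of $Y$, $\mu_m=m\mu_0$, and $\eta_m=\xi_m-\mu_m$. The density of $Y$ is $f_m$.

**Assumption 1.** $\sigma_0^2>0$ and $0\in\Delta^\circ$.

**Assumption 2.** $\int|M_0(iu)|^{q_0}\,du<\infty$ for some $q_0\ge1$, and there is a positive $\theta_\star\in\Delta^\circ$ with $\theta_\star Q_0'(\theta_\star)-Q_0(\theta_\star)=\beta$.

LKN also assume $f_m(\xi_m)>0$, which Lemma 1 shows to be automatic for large $m$. Put
$$a=Q_0'(\theta_\star),\qquad s^2=Q_0''(\theta_\star),\qquad d_0=a-\mu_0>0,\qquad w(x)=e^{\theta_\star x-Q_0(\theta_\star)}.$$
The *twisted* distribution $d\widetilde G_0=w\,dG_0$ has mean $a$ and variance $s^2$. A loss generated from twisted summands has likelihood ratio
$$L_\star=e^{-\beta m-\theta_\star(Y-ma)}.\tag{1}$$

### 2.2. Relative Error

Suppose that, for fixed $m$, an estimator based on $n$ losses obeys the central limit theorem (CLT) $\sqrt n(\widehat\eta-\eta_m)\Rightarrow N(0,\zeta^2)$. As in LKN, its RE is $\zeta/|\eta_m|$. Its WNRE is the RE times the square root of the expected work per loss as $n\to\infty$. We charge unit cost for each draw and each elementary operation. Below, $x_m\sim y_m$ means $x_m/y_m\to1$.

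## 3. Methods that Use Only the Losses

From losses $Y_i$ with likelihood ratios $L_i$, the mean is estimated by $n^{-1}\sum_iY_iL_i$. The quantile is estimated by $\inf\{y:n^{-1}\sum_iI(Y_i>y)L_i\le1-p\}$.

Fix an allocation $\delta\in(0,1)$, and consider only $n$ for which $\delta n$ is an integer. SRS has $L=1$ and IS has $L=L_\star$. ISDM twists each loss with probability $\delta$, so $L=(1-\delta+\delta/L_\star)^{-1}$. For these three methods, LKN's Theorems 1 and 2 give $\zeta^2=\kappa^2+\sigma^2-2\Gamma$, where
$$\kappa^2=\frac{E_G[I(Y>\xi_m)L]-(1-p)^2}{f_m^2(\xi_m)},\qquad \sigma^2=E_G[Y^2L]-\mu_m^2,\qquad \Gamma=\frac{E_G[I(Y>\xi_m)YL]-(1-p)\mu_m}{f_m(\xi_m)}.\tag{2}$$

The *MSIS sample* consists of $\delta n$ twisted losses and, independently, $(1-\delta)n$ untwisted ones. DE gives weights $\upsilon_1$ and $\upsilon_2$ to the IS estimators of $\xi_m$ and $\mu_m$, and weights $\upsilon_j'=1-\upsilon_j$ to the SRS estimators. By LKN's Theorem 4,
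$$\zeta^2_{\rm DE}=\frac{\upsilon_1^2\kappa_{\rm IS}^2+\upsilon_2^2\sigma_{\rm IS}^2-2\upsilon_1\upsilon_2\Gamma_{\rm IS}}{\delta}+\frac{\upsilon_1'^2\kappa_{\rm SRS}^2+\upsilon_2'^2\sigma_{\rm SRS}^2-2\upsilon_1'\upsilon_2'\Gamma_{\rm SRS}}{1-\delta}.\tag{3}$$
MSIS is the case $(\upsilon_1,\upsilon_2)=(1,0)$. We write $\mathrm{DE}_*$ for DE with the real weights that minimize (3).

## 4. Pooled Estimators

### 4.1. Levels of Information

Generating the MSIS sample produces $N=nm$ summands. Label them $X_1,\dots,X_N$, with the first $\delta N$ twisted. Let $\vartheta_m$ be a deterministic sequence with $m\vartheta_m\to0$. Put $\ell_m(x)=(e^{\vartheta_mx}-1)/\vartheta_m$, read as $x$ when $\vartheta_m=0$. We distinguish three levels of information.

- **Level 0.** The estimator sees the $n$ losses, knows which are twisted, and knows $m,\beta,\delta,\theta_\star$, and $M_0(\theta_\star)$. These determine the likelihood ratios and also $a=(\beta+Q_0(\theta_\star))/\theta_\star$.
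- **Level 1.** It also sees $X_1,\dots,X_N$.
- **Level 2.** It also knows $E_0[\ell_m]$. This amounts to knowing $M_0(\vartheta_m)$, or $\mu_0$ if $\vartheta_m=0$.

MSIS and DE are level-0 estimators.

### 4.2. Estimating Moments of a Summand

Let $\rho=1-\delta+\delta w$ and $\langle g,g'\rangle=E_0[gg'/\rho]$. The average
$$A_N(g)=\frac1N\sum_{i=1}^N\frac{g(X_i)}{\rho(X_i)}$$
is unbiased for $E_0[g]$ and has variance at most $\langle g,g\rangle/N$.

As control variates, take $\Phi_1=(1,w,xw)^\top$ and $\Phi_2=(1,w,xw,x)^\top$. For their means, use $\widehat\Phi_1=(1,1,a)^\top$ and $\widehat\Phi_2=(1,1,a,\widehat\mu_{0,2})^\top$, where
$$\widehat\mu_{0,2}=E_0[\ell_m]+A_N(x-\ell_m).$$
For $k=1,2$, define
$$\widehat E_k[g]=A_N(g)-\widehat c^{\,\top}\big(A_N(\Phi_k)-\widehat\Phi_k\big),\tag{4}$$
where $\widehat c$ minimizes $\sum_i[(g-c^\top\Phi_k)(X_i)/\rho(X_i)]^2$ over $c$. Put $\widehat\mu_{0,1}=\widehat E_1[x]$ and $\widetilde s_k^2=\widehat E_k[(x-a)^2w]$.

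### 4.3. Estimating EC

For a probability law $\Lambda$ on $\mathbb R$, let
$$T(\Lambda)=\inf\Big\{t:\int_{(t,\infty)}e^{-\theta_\star z}\,\Lambda(dz)\le1\Big\}.$$
Let $\nu$ be the law of $X-a$ when $X$ has distribution $\widetilde G_0$. By (1), $\xi_m=ma+T(\nu^{*m})$. We estimate $\nu^{*m}$ in three steps.

1. Round each twisted summand to the nearest multiple of $N^{-3/5}$.
2. Subtract the average of the rounded values, obtaining $\widehat Z_1,\dots,\widehat Z_{\delta N}$. Let $\widehat\nu$ be their empirical law and $\widehat s^2$ its variance.
3. Let $R_N$ be the least multiple of $N^{-3/5}$ exceeding $\sqrt m\,(\ln N)\max_i|\widehat Z_i|$. Let $\widehat\Lambda$ be $\widehat\nu^{*m}$ reduced modulo $2R_N$ to $[-R_N,R_N)$.

The level-$k$ pooled estimator is
$$\widehat\eta_{\mathrm{PE}_k}=ma+T(\widehat\Lambda)+\frac1{2\theta_\star}\Big(1-\frac{\widetilde s_k^2}{\widehat s^2}\Big)-m\widehat\mu_{0,k}.\tag{5}$$
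It may be given any value on the event, of vanishing probability, that a term is undefined or infinite.

One cyclic FFT of length $2R_NN^{3/5}$, an $m$th power, and the inverse FFT produce $\widehat\Lambda$. Since $\nu$ has exponential tails, $\max_i|\widehat Z_i|$ has $L^2$ norm $O(\ln N)$. The expected total work is therefore
$$O\big(N+\sqrt m\,N^{3/5}\ln^3N\big).\tag{6}$$
This is $O(N)$, the same order as for MSIS, when $n\to\infty$ with $m$ fixed, and also whenever $n\ge m^{1/3}$.

## 5. Asymptotic Analysis of i.i.d. Sum

### 5.1. Exact Asymptotics for the Existing Methods

When $-\theta_\star\in\Delta^\circ$, define $\alpha_\star=M_0(\theta_\star)M_0(-\theta_\star)$, which exceeds 1 by the strict convexity of $Q_0$. Also define
$$B_m=\alpha_\star^m\big(m^2[Q_0'(-\theta_\star)]^2+mQ_0''(-\theta_\star)\big).$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$. In parts (ii), (v), and (vi), suppose also that $-\theta_\star\in\Delta^\circ$. As $m\to\infty$, we have $\eta_m\sim d_0m$ and the following.*

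*(i)* $\zeta^2_{\rm SRS}\sim e^{\beta m}/\theta_\star^2$.

*(ii)* $\zeta^2_{\rm IS}\sim B_m$.

*(iii)* $\displaystyle\zeta^2_{\rm MSIS}=\frac{\sigma_0^2m}{1-\delta}+(1+o(1))\frac{s}{\delta\theta_\star}\sqrt{\frac{\pi m}2}$.

*(iv)* $\displaystyle\zeta^2_{\rm ISDM}=\frac{\delta\mu_0^2m^2}{1-\delta}+\Big(\frac{\sigma_0^2}{1-\delta}+\frac{2\mu_0}{\theta_\star}\Big)m+o(m)$.

*(v) For fixed $\upsilon_1,\upsilon_2\in(0,1)$,* $\displaystyle\zeta^2_{\rm DE}\sim\frac{\upsilon_1'^2e^{\beta m}}{(1-\delta)\theta_\star^2}+\frac{\upsilon_2^2B_m}\delta$.

*(vi) The gain from optimal weights is*
$$\zeta^2_{\rm MSIS}-\zeta^2_{\mathrm{DE}_*}=(1+o(1))\frac{d_0^2m^2e^{-\beta m}}{1-\delta}+\Big[\delta\Big(\frac{\sigma_0^2}{1-\delta}-\frac{\mu_0}{\delta\theta_\star}\Big)^2+o(1)\Big]\frac{m^2}{B_m}.$$
*In particular, $\zeta^2_{\mathrm{DE}_*}/\zeta^2_{\rm MSIS}=1-O(me^{-\beta m}+\alpha_\star^{-m})$.*

The leading terms in (ii), and in (iv) when $\mu_0\ne0$, already appear in LKN's proofs. Their estimates for (i) and (v) leave an undetermined factor $e^{o(\sqrt m)}$. They prove that the ratio in (vi) tends to 1 only when $e^\beta<\alpha_\star^4$, a condition that is thus unnecessary.

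The two terms in (iii) come from the mean and the quantile, respectively. With the mean known exactly, the RE of MSIS therefore has order $m^{-3/4}$.

### 5.2. The Pooled Estimators

Let $\psi_1(x)=x$ and $\psi_2(x)=(x-a)^2w(x)/(2\theta_\star s^2)$. Let $r_k$ be the residual of $\psi_k$ after projection, in $\langle\cdot,\cdot\rangle$, on the span of $\Phi_k$. Define
$$v_0=\frac{\sigma_0^2}{1-\delta},\qquad v_k=\langle r_k,r_k\rangle\quad(k=1,2),\qquad \varsigma_0=\varsigma_1=\sqrt{\frac mn},\qquad\varsigma_2=\frac1{\sqrt{mn}}.$$
We also write $\mathrm{PE}_0$ for MSIS.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, fix $\delta\in(0,1)$, and let $m\vartheta_m\to0$.*

*(i) We have $0<v_1<v_0$ and $0<v_2<\infty$.*

*(ii) Let $k\in\{0,1,2\}$ and let $n=n_m$ be any sequence, with $n_m\to\infty$ if $k=0$. Then*
$$\frac{\widehat\eta_{\mathrm{PE}_k}-\eta_m}{\varsigma_k}\Rightarrow N(0,v_k)\quad\text{as }m\to\infty.$$

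*(iii) For each sufficiently large fixed $m$, $\mathrm{PE}_1$ and $\mathrm{PE}_2$ obey CLTs as $n\to\infty$. As $m\to\infty$, their asymptotic variances satisfy $\zeta^2_{\mathrm{PE}_1}\sim v_1m$ and $\zeta^2_{\mathrm{PE}_2}\sim v_2/m$. Hence*
$$\mathrm{RE}_{\mathrm{PE}_1}\sim\frac{\sqrt{v_1}}{d_0}\,m^{-1/2},\qquad \mathrm{RE}_{\mathrm{PE}_2}\sim\frac{\sqrt{v_2}}{d_0}\,m^{-3/2},\qquad\mathrm{WNRE}_{\mathrm{PE}_2}=\Theta(1/m).$$

The idea of the proof is as follows. Lemma 1 gives
$$\xi_m=ma-\theta_\star^{-1}\ln\big(\theta_\star s\sqrt{2\pi m}\big)+o(1).$$
Once $a$ is known, the quantile thus depends on $\nu$ mainly through its variance, which $N$ summands determine to within order $N^{-1/2}$. One cannot simply plug an estimate of $s$ into this formula, because the $o(1)$ term does not shrink with $n$. The convolution in (5) avoids that bias, and the centering in step 2 makes it as insensitive to sampling error as the formula is. Lemma 2 makes this precise.

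### 5.3. Lower Bounds

A lower bound must range over more than one distribution. A *level-$k$ local alternative* is a sequence
$$dG^{(m)}=(1+h_m/\sqrt N)\,dG_0,$$
where the functions $h_m\in C_c^\infty(\mathbb R)$ converge uniformly to some $h\in C_c^\infty(\mathbb R)$ and satisfy $E_0[h_m\Phi_1]=0$. For $k=2$, we also require $E_0[h_m\ell_m]=0$.

For large $m$, $G^{(m)}$ is a probability law satisfying Assumptions 1 and 2. (The integrability condition follows from Young's convolution inequality.) It shares with $G_0$ all the constants known at level $k$. Let $P^{(m)}$ be the law of the MSIS sample when $G^{(m)}$ replaces $G_0$, and let $\eta^{(m)}$ be the corresponding EC.

**Theorem 3.** *Under the conditions of Theorem 2(ii), every sequence of level-$k$ estimators $\widehat\eta$ satisfies, for every $y>0$,*
$$\sup_{\mathcal F}\ \liminf_{m\to\infty}\ \max_{(G^{(m)})\in\mathcal F}P^{(m)}\Big(\big|\widehat\eta-\eta^{(m)}\big|>y\,\varsigma_k\sqrt{v_k}\Big)\ \ge\ P(|N(0,1)|>y),\tag{7}$$
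*where $\mathcal F$ ranges over the finite families of level-$k$ local alternatives. Equality holds for $\mathrm{PE}_k$.*

For $k=0$, this extends LKN's comparison of MSIS with weighted combinations to a comparison with all functions of the losses, including nonlinear and data-dependent ones.

## 6. An Example with Normal Summands

Let $G_0$ be normal. Put $z=(x-\mu_0)/\sigma_0$ and $t=\theta_\star\sigma_0=\sqrt{2\beta}$. Then $w=\sum_{j\ge0}t^j\mathrm{He}_j(z)/j!$, where $\mathrm{He}_j$ are the Hermite polynomials. The function
$$z-\frac{2(w-1)}t+(z-t)w=\sum_{j\ge3}\frac{(j-2)t^{j-1}}{j!}\,\mathrm{He}_j(z)$$
differs from $x/\sigma_0$ by an element of the span of $\Phi_1$. Because $\rho\ge1-\delta$,
$$\frac{v_1}{v_0}\le\sum_{j\ge3}\frac{(j-2)^2(2\beta)^{j-1}}{j!}.$$

Take $\beta=(\ln1000)/1000$, the value corresponding to $m=1000$ and $p=0.999$. The limiting variance ratio of $\mathrm{PE}_1$ to MSIS is then below $3.3\times10^{-5}$, although $\mathrm{PE}_1$ uses no additional information. This is a statement about the limiting constants; we report no simulation experiments.

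## 7. Concluding Remarks

For the i.i.d. sum model, MSIS makes the best asymptotic use of the simulated losses. Recording the summands improves its constant, and one further number improves its RE from order $m^{-1/2}$ to $m^{-3/2}$.

The lower bounds are relative to the MSIS sample and the stated information. They do not cover other sampling schemes or further knowledge of $M_0$. For instance, (15) below shows that if $s^2$ is also known and replaces $\widetilde s_2^2$ in (5), the error becomes $o_P(\varsigma_2)$. Pooling also relies on the summands being i.i.d., and we prove nothing about portfolios with dependent obligors.

## References

Agarwal A, Dey S, Juneja S (2013) Efficient simulation of large deviation events for sums of random vectors using saddle-point representations. *J. Appl. Probab.* 50:703–720.

Bahadur RR, Ranga Rao R (1960) On deviations of the sample mean. *Ann. Math. Statist.* 31:1015–1027.

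Blanchet J, Leder K, Glynn PW (2009) Efficient simulation of light-tailed sums: An old-folk song sung to a faster new tune. *Monte Carlo and Quasi-Monte Carlo Methods 2008* (Springer).

Chan HP, Lai TL (2007) Efficient importance sampling for Monte Carlo evaluation of exceedance probabilities. *Ann. Appl. Probab.* 17:440–473.

Feller W (1971) *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley).

Feuerverger A (1989) On the empirical saddlepoint approximation. *Biometrika* 76:457–464.

Glynn PW (1996) Importance sampling for Monte Carlo estimation of quantiles. *Proc. 2nd St. Petersburg Workshop on Simulation*, 180–185.

Goyal A, Shahabuddin P, Heidelberger P, Nicola V, Glynn PW (1992) A unified framework for simulating Markovian models of highly dependable systems. *IEEE Trans. Comput.* 41:36–51.

Grafakos L (2014) *Classical Fourier Analysis*, 3rd ed. (Springer).

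Grübel R, Hermesmeier R (1999) Computation of compound distributions I: Aliasing errors and exponential tilting. *ASTIN Bull.* 29:197–214.

Hesterberg T (1995) Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37:185–194.

Huang Z, Lam H, Liu Z (2023) Propagation of input tail uncertainty in rare-event estimation: A light versus heavy tail dichotomy. arXiv:2401.00172.

Krätschmer V, Zähle H (2011) Sensitivity of risk measures with respect to the normal approximation of total claim distributions. *Insurance Math. Econom.* 49:335–344.

Kuntz J, Crucinio FR, Johansen AM (2022) Product-form estimators: Exploiting independence to scale up Monte Carlo. *Statist. Comput.* 32, article 12.

Li Y, Kaplan ZT, Nakayama MK (2024) Monte Carlo methods for economic capital. *INFORMS J. Comput.*, doi:10.1287/ijoc.2021.0261.

Nakayama MK, Tuffin B (2024) Some asymptotic regimes for quantile estimation. *Proc. 2024 Winter Simulation Conference*.

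Owen A, Zhou Y (2000) Safe and effective importance sampling. *J. Amer. Statist. Assoc.* 95:135–143.

Tan Z (2004) On a likelihood approach for Monte Carlo integration. *J. Amer. Statist. Assoc.* 99:1027–1036.

van der Vaart AW (1998) *Asymptotic Statistics* (Cambridge University Press).

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes* (Springer).

## Appendix A: Lemmas for the i.i.d. Sum Model

Assumptions 1 and 2 hold throughout the appendices. We write $\theta$ for $\theta_\star$, and $C$ for constants that depend on neither $m$ nor $n$. Let $\phi$ be the characteristic function of $\nu$, and let $S$ have law $\nu^{*m}$. Put
$$H_m(t)=E[e^{-\theta S}I(S>t)],\qquad t_m=\xi_m-ma,\qquad c_m=s\sqrt{2\pi m}.$$
By (1), $P_G(Y>ma+t)=e^{-\beta m}H_m(t)$.

**Lemma 1.**

*(a) $|\phi|^q$ is integrable for some integer $q\ge12$. Moreover, $\sup_{|u|\ge u_0}|\phi(u)|<1$ for every $u_0>0$, and $G_0$ has no atoms.*

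*(b) For $m\ge q$, $S$ has a continuous density $g_m$, and $\sup g_m=O(1/c_m)$. Along every sequence $t=o(\sqrt m)$, we have $c_mg_m(t)\to1$ and*
$$E[e^{-j\theta S}I(S>t)]\sim\frac{e^{-j\theta t}}{j\theta c_m},\qquad j=1,2.\tag{8}$$

*(c) For large $m$, $H_m(t_m)=1$. Also, $e^{-\theta t_m}\sim\theta c_m$, $f_m(\xi_m)\sim\theta e^{-\beta m}$, and $\eta_m=d_0m+O(\ln m)$.*

*(d) $\kappa^2_{\rm SRS}\sim e^{\beta m}/\theta^2$, $\kappa^2_{\rm IS}\sim c_m/(2\theta)$, and $\Gamma_{\rm SRS}\sim d_0m/\theta$. Both $\Gamma_{\rm IS}$ and $\Gamma_{\rm ISDM}$ equal $-\mu_0m/\theta+o(m)$.*

*Proof.* (a) Take $\theta'>\theta$ in $\Delta^\circ$ and put $\gamma=1-\theta/\theta'$. On the strip $0\le\operatorname{Re}z\le\theta'$, $M_0$ is bounded and continuous, and it is analytic in the interior. Hence $\ln|M_0|$ is at most the Poisson integral of its boundary values (Hirschman's lemma; Grafakos 2014, Lemma 1.3.8). For a probability density $K$, this gives
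$$\ln|M_0(\theta+iu)|\le\gamma\int K(y)\ln|M_0(i(u+y))|\,dy+(1-\gamma)\ln M_0(\theta').$$
By Jensen's inequality, $|M_0(\theta+iu)|^{q_0/\gamma}\le C\int K(y)|M_0(i(u+y))|^{q_0}\,dy$, which is integrable in $u$. Since $|\phi(u)|=|M_0(\theta+iu)|/M_0(\theta)\le1$, any integer $q\ge\max(12,q_0/\gamma)$ works. Then $\nu^{*q}$ has a density, which implies the other two claims.

(b) By (a), the local CLT applies (Feller 1971, Section XV.5): the density of $S/(s\sqrt m)$ converges uniformly to the standard normal density. The left side of (8) equals $e^{-j\theta t}\int_0^\infty e^{-j\theta y}g_m(t+y)\,dy$, so dominated convergence gives (8).

(c) Use (8) with $j=1$ at $t=-\theta^{-1}\ln(\theta c_m)\pm c$, for arbitrary $c>0$. Since $H_m$ is continuous and nonincreasing, $H_m(t_m)=1$ and $t_m=-\theta^{-1}\ln(\theta c_m)+o(1)$. Finally, $f_m(\xi_m)=e^{-\beta m-\theta t_m}g_m(t_m)$.

(d) The first claim follows from (2) and (c). By (8) with $j=2$, $E_G[I(Y>\xi_m)L_\star]\sim e^{-2\beta m}\theta c_m/2$, which gives the second. Next,
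$$E_G[(Y-\xi_m)I(Y>\xi_m)]=e^{-\beta m-\theta t_m}\int_0^\infty ye^{-\theta y}g_m(t_m+y)\,dy=O(e^{-\beta m}).$$
Thus $\Gamma_{\rm SRS}=e^{-\beta m}(\eta_m+O(1))/f_m(\xi_m)$, which gives the third. On $\{Y>\xi_m\}$, both the IS and the ISDM likelihood ratios are at most $L_\star/\delta=O(\sqrt m\,e^{-\beta m})$. For both methods, $E_G[I(Y>\xi_m)|Y|L]=O(m^{3/2}e^{-2\beta m})$, and the last claim follows. □

Fix $m_0\ge q+2$ such that $H_m(t_m)=1$ and $g_m(t_m)>0$ for all $m\ge m_0$. For such $m$, define
$$\Psi_m(z)=\frac m{2\pi g_m(t_m)}\int\frac{e^{iu(z-t_m)}\phi^{m-1}(u)}{\theta+iu}\,du.$$
By Lemma 1(a), $\Psi_m$ is bounded and has a bounded, uniformly continuous derivative.

**Lemma 2.** *Consider a sequence of quadruples $(m,\epsilon,\lambda,\Lambda)$ with $\epsilon\to0$ and $m_0\le m\le\epsilon^{-2}$. Here $\lambda$ is a law with mean zero, distribution function $F_\lambda$, variance $s_\lambda^2$, and characteristic function $\phi_\lambda$. Suppose that*
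$$\int(1+z^2)|F_\lambda(z)-F_\nu(z)|\,dz=O(\epsilon),\tag{9}$$
$$|\phi_\lambda(u)|\le|\phi(u)|+O(\epsilon^{0.1})\quad\text{uniformly for }|u|\le U:=\epsilon^{-1.1},\tag{10}$$
*and that the law $\Lambda$ is within $O(\epsilon^3)$ of $\lambda^{*m}$ in total variation. Then $T(\Lambda)=t_m+\mathcal D+o(\epsilon)$, where*
$$\mathcal D=-\frac{s_\lambda^2-s^2}{2\theta s^2}\quad\text{if }m\to\infty,\qquad\qquad\mathcal D=\int\Psi_m\,d(\lambda-\nu)\quad\text{if }m\text{ is fixed}.$$

*Proof.* **Step 1: Characteristic functions.** Let $D=\phi_\lambda-\phi$. Apply the bound $|\int g\,d(\lambda-\nu)|\le\int|g'||F_\lambda-F_\nu|\,dz$ to the functions $z^2$, $e^{iuz}$, and $e^{iuz}-1-iuz+u^2z^2/2$. Both laws have mean zero, so (9) gives
$$s_\lambda^2-s^2=O(\epsilon),\qquad D(u)=-\tfrac12(s_\lambda^2-s^2)u^2+O(\epsilon|u|^3),\qquad|D(u)|\le C\epsilon\min(u^2,|u|).\tag{11}$$
In either case, $\mathcal D=O(\epsilon)$.

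Put $\bar\phi=\max(|\phi|,|\phi_\lambda|)$. By (10), (11), and Lemma 1(a), there are constants $u_0,c>0$ and $\varkappa<1$ such that eventually

- $\bar\phi(u)\le e^{-cu^2}$ for $|u|\le u_0$;
- $\bar\phi\le\varkappa$ and $\bar\phi^{\,q}\le C(|\phi|^q+\epsilon^{1.2})$ for $u_0\le|u|\le U$.

**Step 2: Smoothing and linearization.** Let $\omega=\epsilon^{1.05}$, and let $V$ be an independent $N(0,\omega^2)$ variable. For $S_\lambda$ with law $\lambda^{*m}$, define
$$H_\lambda(t)=E[e^{-\theta S_\lambda}I(S_\lambda>t)],\qquad\bar H_\lambda(t)=E[e^{-\theta(S_\lambda+V)}I(S_\lambda+V>t)].$$
From now on, $t=t_m+x$ for an arbitrary sequence $x=O(\epsilon)$. Thus $e^{-\theta t}=O(\sqrt m)=O(1/\epsilon)$. Fourier inversion gives
$$\bar H_\lambda(t)-\bar H_\nu(t)=\int(\phi_\lambda^m-\phi^m)\chi\,du,\qquad\chi(u)=\frac{e^{-(\theta+iu)t-\omega^2u^2/2}}{2\pi(\theta+iu)},$$
and $|\chi(u)|\le C\sqrt m\,e^{-\omega^2u^2/2}/(1+|u|)$.

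Write $\phi_\lambda^m-\phi^m=mD\phi^{m-1}+R$. Then $|R|\le m^2|D|^2\bar\phi^{\,m-2}$ and $|R|\le2+2m$. We bound $\int|R\chi|$ on three regions.

- On $|u|\le u_0$, it is at most $Cm^{5/2}\epsilon^2\int u^4e^{-c(m-2)u^2}du=O(\epsilon^2)$.
- On $u_0<|u|\le U$, we have $|D|^2/(1+|u|)\le C\epsilon\min(\epsilon|u|,1)$. The integral is at most
$$C\epsilon\,m^{5/2}\varkappa^{m-2-q}\Big(\int\min(\epsilon|u|,1)|\phi|^q\,du+U\epsilon^{1.2}\Big),$$
which is $o(\epsilon)$ by dominated convergence.
- On $|u|>U$, it is $O(m^{3/2}e^{-(\omega U)^2/2})=o(\epsilon)$, because $\omega U=\epsilon^{-0.05}$.

Therefore $\bar H_\lambda(t)-\bar H_\nu(t)=J+o(\epsilon)$, where $J=m\int D\phi^{m-1}\chi\,du$.

**Step 3: The linear term.** Let $b_m=e^{-\theta t_m}g_m(t_m)=-H_m'(t_m)$. We claim that $J=b_m\mathcal D+o(\epsilon)$.

If $m$ is fixed, the bound $|D|\le C\epsilon|u|$ and dominated convergence let us replace $(t,\omega)$ by $(t_m,0)$ at a cost of $o(\epsilon)$. The resulting integral is $b_m\int\Psi_m\,d(\lambda-\nu)$.

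If $m\to\infty$, the region $|u|>u_0$ contributes $O(\epsilon m^{3/2}\varkappa^{m-1-q})=o(\epsilon)$. On the remaining region, substitute $u=y/\sqrt m$. Then $\phi^{m-1}\to e^{-s^2y^2/2}$. Also $\chi/\sqrt m\to s/\sqrt{2\pi}$, since $e^{-\theta t}\sim\theta c_m$ and $t=O(\ln m)$. By (11) and dominated convergence,
$$J=-\frac{s_\lambda^2-s^2}2\,\frac s{\sqrt{2\pi}}\int y^2e^{-s^2y^2/2}\,dy+o(\epsilon)=-\frac{s_\lambda^2-s^2}{2s^2}+o(\epsilon).$$
Since $b_m\to\theta$, the claim holds in this case too.

**Step 4: Removing the smoothing.** Put $\epsilon'=\epsilon^{1.02}$. The probability $P(|V|>\epsilon')$ is smaller than every power of $\epsilon$, and the integrands defining $H_\lambda$ and $\bar H_\lambda$ are $O(1/\epsilon)$. Hence
$$e^{-\theta\epsilon'}H_\lambda(t+\epsilon')-o(\epsilon)\le\bar H_\lambda(t)\le e^{\theta\epsilon'}H_\lambda(t-\epsilon')+o(\epsilon),\tag{12}$$
and likewise for $\nu$.

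By the continuity of $g_m$ when $m$ is fixed, and by Lemma 1(b) otherwise, $H_m(t_m+x)=1-b_mx+o(\epsilon)$. By (12), the same expansion holds for $\bar H_\nu$. Steps 2 and 3 then give
$$\bar H_\lambda(t_m+x)=1-b_m(x-\mathcal D)+o(\epsilon).$$
Applying (12) at $t\pm\epsilon'$ transfers this expansion to $H_\lambda$. Replacing $\lambda^{*m}$ by $\Lambda$ changes the function by $O(\epsilon^2)$. Finally, take $x=\mathcal D\pm c'\epsilon$ for arbitrary $c'>0$, and use monotonicity and the fact that $b_m$ is bounded away from zero. □

Because Lemma 2 holds for every sequence, it holds uniformly over all laws satisfying its hypotheses with given constants. For random laws, hypotheses stated with $O_P$ therefore give the conclusion with $o_P$.

**Lemma 3.** *Let $Z_1,Z_2,\dots$ be i.i.d. copies of $Z$, whose law is $\nu$ or the centered version of $G_0$. Let $g$ be measurable, with $|g(z)|\le C(1+|z|)$ and $E[g(Z)]=E[Zg(Z)]=0$. Put $R=m^{-1/2}\sum_{j\le m}g(Z_j)$ and $S'=m^{-1/2}\sum_{j\le m}Z_j$. Then $E[R\mid S']\to0$ in $L^2$.*

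*Proof.* Let $\phi_Z$ be the characteristic function of $Z$. With $u=y/\sqrt m$,
$$E[Re^{iyS'}]=\sqrt m\,E[g(Z)e^{iuZ}]\,\phi_Z^{m-1}(u),\qquad|E[g(Z)e^{iuZ}]|\le C\min(u^2,1).$$
Some power of $|\phi_Z|$ is integrable, so
$$\int|E[Re^{iyS'}]|\,dy\le Cm\int\min(u^2,1)|\phi_Z|^{m-1}\,du=O(m^{-1/2}).$$
The signed measure $E[R;S'\in dz]$ thus has a density bounded by $O(m^{-1/2})$. For every $K>0$,
$$E\big|E[R\mid S']\big|\le O(Km^{-1/2})+E[|R|;|S'|>K]\le O(Km^{-1/2})+C/K.$$
This proves convergence in $L^1$. Since $E[R^4]=O(1)$, convergence in $L^2$ follows. □

## Appendix B: Proof of Theorem 1

We have $\sigma^2_{\rm SRS}=m\sigma_0^2$. When $-\theta\in\Delta^\circ$, differentiating $M_0^m$ twice at $-\theta$ gives $\sigma_{\rm IS}^2=B_m-\mu_m^2\sim B_m$, which grows exponentially. Parts (i), (ii), (iii), and (v) now follow from (2), (3), and Lemma 1.

**Part (iv).** The ISDM likelihood ratio satisfies $L\le L_\star/\delta$, so $\kappa^2_{\rm ISDM}=O(\sqrt m)$. Also,
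$$0\le(1-\delta)^{-1}-L\le C\min(1,L_\star^{-1})\le CL_\star^{-1/2}.$$
By the strict convexity of $Q_0$,
$$E_G[Y^2L_\star^{-1/2}]=O(m^2)\big[M_0(\theta/2)/M_0(\theta)^{1/2}\big]^m\to0.$$
Hence $\sigma^2_{\rm ISDM}=(m\sigma_0^2+m^2\mu_0^2)/(1-\delta)-m^2\mu_0^2+o(1)$. Combine this with Lemma 1(d).

**Part (vi).** With $x=(1-\upsilon_1,\upsilon_2)^\top$, expanding (3) gives $\zeta^2_{\rm DE}=\zeta^2_{\rm MSIS}-2z^\top x+x^\top\Sigma x$, where
$$z_1=\frac{\kappa_{\rm IS}^2}\delta+\frac{\Gamma_{\rm SRS}}{1-\delta}\sim\frac{d_0m}{(1-\delta)\theta},\qquad z_2=\frac{\sigma^2_{\rm SRS}}{1-\delta}+\frac{\Gamma_{\rm IS}}\delta=\Big(\frac{\sigma_0^2}{1-\delta}-\frac{\mu_0}{\delta\theta}+o(1)\Big)m,$$
$$\Sigma_{11}=\frac{\kappa^2_{\rm IS}}\delta+\frac{\kappa^2_{\rm SRS}}{1-\delta}\sim\frac{e^{\beta m}}{(1-\delta)\theta^2},\qquad\Sigma_{22}=\frac{\sigma^2_{\rm IS}}\delta+\frac{\sigma_{\rm SRS}^2}{1-\delta}\sim\frac{B_m}\delta,$$
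and $\Sigma_{12}=\Gamma_{\rm IS}/\delta+\Gamma_{\rm SRS}/(1-\delta)=O(m)$. Since $\Sigma_{12}^2=o(\Sigma_{11}\Sigma_{22})$, the matrix $\Sigma$ is eventually positive definite, and the optimal gain is
$$z^\top\Sigma^{-1}z=(1+o(1))\big(z_1^2/\Sigma_{11}+z_2^2/\Sigma_{22}\big).$$
This is the stated formula. The last assertion follows from (iii) and $B_m\ge m\alpha_\star^mQ_0''(-\theta)$. □

## Appendix C: Proof of Theorem 2

Put $\epsilon=N^{-1/2}$.

### C.1. Part (i)

A nontrivial linear combination of $1,x,w,xw,x^2w$ is a nonzero entire function, so it has countably many zeros. As $G_0$ has no atoms, these five functions are linearly independent under $\langle\cdot,\cdot\rangle$. Their norms are finite because $\rho\ge1-\delta$ and $\rho\ge\delta w$. Thus $0<v_1,v_2<\infty$. Since $\rho>1-\delta$ everywhere, $v_1\le E_0[(x-\mu_0)^2/\rho]<v_0$.

### C.2. Part (ii) for $k=1,2$

**The regression step.** We have $|x-\ell_m(x)|\le|\vartheta_m|x^2e^{|\vartheta_mx|}$ and $0\in\Delta^\circ$. Hence
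$$\widehat\mu_{0,2}-\mu_0=O_P(|\vartheta_m|\epsilon)=o_P(\epsilon/m).\tag{13}$$

Let $g$ be $\psi_1$ or $\psi_2$, and let $r=g-c^\top\Phi_k$ be its residual after projection on the span of $\Phi_k$. The law of large numbers gives $\widehat c\to c$ in probability, and $A_N(\Phi_k)-E_0[\Phi_k]=O_P(\epsilon)$.

Since $r$ is orthogonal to $1$ and $w$, the function $r/\rho$ has mean zero under both $G_0$ and $\widetilde G_0$. In particular, $E_0[r]=0$. So (4) and (13) give
$$\widehat E_k[g]-E_0[g]=A_N(r)+o_P(\epsilon),\qquad A_N(r)/\epsilon\Rightarrow N(0,\langle r,r\rangle).\tag{14}$$

**The convolution step.** We verify the hypotheses of Lemma 2, in probability, for $\lambda=\widehat\nu$ and $\Lambda=\widehat\Lambda$. For $i\le\delta N$, let $Z_i=X_i-a$. Let $\bar Z$, $F_N$, and $\phi_N$ be the average, empirical distribution function, and empirical characteristic function of these variables. Then $\widehat Z_i=Z_i-\bar Z+O(\epsilon^{1.2})$ uniformly in $i$, and $\bar Z=O_P(\epsilon)$.

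For (9), the exponential tails of $\nu$ give
$$E\int(1+z^2)|F_N-F_\nu|\,dz\le(\delta N)^{-1/2}\int(1+z^2)\sqrt{F_\nu(1-F_\nu)}\,dz=O(\epsilon).$$
Moving each $Z_i$ to $\widehat Z_i$ adds at most $(\delta N)^{-1}\sum_i|\widehat Z_i-Z_i|(1+Z_i^2+\widehat Z_i^2)=O_P(\epsilon)$.

For (10), centering does not change the modulus of a characteristic function, and rounding changes it by at most $U\epsilon^{1.2}=\epsilon^{0.1}$ on $[-U,U]$. Cover $[-U,U]$ by a grid of spacing $\epsilon^{0.1}$, which has $O(\epsilon^{-1.2})$ points. At each point, Chebyshev's inequality gives $P(|\phi_N-\phi|>\epsilon^{0.1})=O(\epsilon^{1.8})$. The function $\phi_N-\phi$ has Lipschitz constant $O_P(1)$, so a union bound yields (10).

Finally, $\widehat\nu$ has mean zero. Hoeffding's inequality therefore bounds the mass that $\widehat\nu^{*m}$ places outside $[-R_N,R_N)$ by $2e^{-(\ln N)^2/2}=O(\epsilon^3)$.

**Combining the steps.** As $m\to\infty$, Lemma 2 gives $T(\widehat\Lambda)=t_m-(\widehat s^2-s^2)/(2\theta s^2)+o_P(\epsilon)$. Both $\widehat s^2$ and $\widetilde s_k^2$ are $s^2+O_P(\epsilon)$, so the third term in (5) equals $(\widehat s^2-\widetilde s_k^2)/(2\theta s^2)+o_P(\epsilon)$. Hence
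$$\widehat\eta_{\mathrm{PE}_k}-\eta_m=-\frac{\widetilde s_k^2-s^2}{2\theta s^2}-m(\widehat\mu_{0,k}-\mu_0)+o_P(\epsilon).\tag{15}$$
The first term on the right is $-(\widehat E_k[\psi_2]-E_0[\psi_2])$.

For $k=1$, we have $\varsigma_1=m\epsilon$, and the first term is negligible. For $k=2$, we have $\varsigma_2=\epsilon$, and the second term is negligible by (13). In both cases, (14) gives
$$\frac{\widehat\eta_{\mathrm{PE}_k}-\eta_m}{\varsigma_k}=-\epsilon\sum_{i=1}^N\frac{r_k(X_i)}{\rho(X_i)}+o_P(1)\Rightarrow N(0,v_k).\tag{16}$$
Only $m\to\infty$ and $N\ge m$ were used, so the sequence $n_m$ is arbitrary.

### C.3. Part (ii) for $k=0$

Let $S_i=Y_i-ma$ for the twisted losses, and put $\widehat H(t)=(\delta n)^{-1}\sum_ie^{-\theta S_i}I(S_i>t)$. The MSIS quantile estimator is $\widehat\xi=ma+\inf\{t:\widehat H(t)\le1\}$. Fix $c>0$ and let $y=c\sqrt{m/n}$. We show that $P(|\widehat\xi-\xi_m|>y)\to0$. By passing to subsequences, it suffices to treat two cases.

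Suppose first that $n\ge m^{3/4}$, and let $y'=\min(y,1)$. By Lemma 1, $|H_m(t_m\pm y')-1|\ge y'/C$, while $\operatorname{Var}\widehat H(t_m\pm y')=O(\sqrt m/n)=o(y'^2)$. Chebyshev's inequality gives the claim.

Suppose next that $n<m^{3/4}$. Then $y\ge cm^{1/8}$ and $y=o(\sqrt m)$. By (8), $E[\widehat H(t_m+y)]=O(e^{-\theta y})\to0$, so $\widehat H(t_m+y)\le1$ with probability tending to 1. Each $S_i$ lies in $(t_m-y,t_m-y/2)$ with probability asymptotic to $y/(2c_m)$, and $ny/c_m\to\infty$. With probability tending to 1, some $S_i$ therefore lies in that interval. In that event, $\widehat H(t_m-y)\ge e^{-\theta t_m+\theta y/2}/n$, which tends to infinity.

The quantile error is thus $o_P(\varsigma_0)$, and
$$\frac{\widehat\eta_{\rm MSIS}-\eta_m}{\varsigma_0}=-\epsilon\sum_{i>\delta N}\frac{X_i-\mu_0}{1-\delta}+o_P(1)\Rightarrow N(0,v_0).\tag{17}$$

### C.4. Part (iii)

Fix $m\ge m_0$ large enough that $\langle\ell_m,\ell_m\rangle<\infty$, and let $n\to\infty$. The verification of the hypotheses of Lemma 2 in C.2 still applies. Since $\Psi_m'$ is bounded and uniformly continuous,
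$$T(\widehat\Lambda)-t_m=\frac1{\delta N}\sum_{i\le\delta N}\Big(\Psi_m(Z_i)-\int\Psi_m\,d\nu-Z_i\int\Psi_m'\,d\nu\Big)+o_P(\epsilon).$$
Also, $\widehat s^2-s^2=(\delta N)^{-1}\sum_i(Z_i^2-s^2)+o_P(\epsilon)$. By (4) and the consistency of $\widehat c$, the errors in $\widetilde s_k^2$ and $\widehat\mu_{0,k}$ are likewise centered, square-integrable averages over the two samples, up to $o_P(\epsilon)$. So (5) obeys a CLT with some variance $\zeta^2_{\mathrm{PE}_k}$.

Now choose $n_m$ so large that the law of $(\widehat\eta_{\mathrm{PE}_k}-\eta_m)/\varsigma_k$ is within Lévy distance $1/m$ of $N(0,\zeta^2_{\mathrm{PE}_k}m^{2k-3})$. Part (ii) along this sequence forces $\zeta^2_{\mathrm{PE}_k}m^{2k-3}\to v_k$. The RE and WNRE follow from $\eta_m\sim d_0m$ and (6). □

## Appendix D: Proof of Theorem 3

We use the one-dimensional Hájek–Le Cam theorem (van der Vaart and Wellner 1996, Theorem 3.11.5), in the following form. Suppose that, for every $\tau\in\mathbb R$ and under $P_{m,0}$,
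$$\ln\frac{dP_{m,\tau}}{dP_{m,0}}=\tau W_m-\frac{\tau^2\mathcal J}2+o_P(1),\qquad W_m\Rightarrow N(0,\mathcal J),\qquad\mathcal J>0.\tag{18}$$
Suppose also that real parameters satisfy $(\eta_{m,\tau}-\eta_{m,0})/\varsigma\to\tau\dot\eta$, for a scaling sequence $\varsigma$. Then every estimator sequence satisfies, for $x>0$,
$$\sup_{I\text{ finite}}\liminf_{m}\max_{\tau\in I}P_{m,\tau}\big(|\widehat\eta-\eta_{m,\tau}|>x\varsigma\big)\ge P\big(|N(0,\dot\eta^2/\mathcal J)|>x\big).$$

We apply this to the alternatives generated by $\tau h_m$. To prove (7), it suffices to find level-$k$ alternatives for which $\dot\eta^2/\mathcal J$ is arbitrarily close to $v_k$. Again put $\epsilon=N^{-1/2}$, and set $\psi_0=\psi_1$.

### D.1. The Change in the EC

The constraint $E_0[h_m\Phi_1]=0$ keeps $\theta$, $M_0(\theta)$, and $a$ unchanged. The centered twisted law of $G^{(m)}$ is therefore $\lambda(dz)=(1+\epsilon h_m(a+z))\,\nu(dz)$, which has mean zero. It satisfies (9) and (10), because $|F_\lambda-F_\nu|\le C\epsilon\min(F_\nu,1-F_\nu)$ and $|\phi_\lambda-\phi|\le C\epsilon$. Lemma 2 gives
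$$\eta^{(m)}-\eta_m=-\epsilon E_0[h_m\psi_2]-m\epsilon E_0[h_mx]+o(\epsilon).$$
For $k=2$, we have $E_0[h_mx]=E_0[h_m(x-\ell_m)]=O(|\vartheta_m|)=o(1/m)$, and in particular $E_0[hx]=0$. At every level, then,
$$\frac{\eta^{(m)}-\eta_m}{\varsigma_k}\to\dot\eta=-E_0[h\psi_k].\tag{19}$$

### D.2. Levels 1 and 2

The log likelihood ratio of the summands is $\sum_i\ln(1+\tau\epsilon h_m(X_i))$. The function $h_m$ is uniformly bounded and has mean zero under both $G_0$ and $\widetilde G_0$. A Taylor expansion gives (18) with
$$W_m=\epsilon\sum_{i=1}^Nh(X_i),\qquad\mathcal J=E_0[h^2\rho].\tag{20}$$

The function $h^*=r_k/\rho$ belongs to $L^2(\rho\,dG_0)$ and satisfies
$$E_0[h^*\Phi_k]=0,\qquad E_0[h^*\psi_k]=E_0[(h^*)^2\rho]=v_k.$$
The functionals $h\mapsto E_0[h\Phi_2]$ are continuous and linearly independent on $L^2(\rho\,dG_0)$, in which $C_c^\infty$ is dense. They therefore have a dual basis in $C_c^\infty$. Correcting smooth approximations of $h^*$ with this basis, we find $h\in C_c^\infty$ with $E_0[h\Phi_k]=0$ and $\dot\eta^2/\mathcal J$ arbitrarily close to $v_k$.

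For $k=1$, take $h_m=h$. For $k=2$, let $h^\circ$ be the member of the dual basis with $E_0[h^\circ\Phi_1]=0$ and $E_0[h^\circ x]=1$, and take
$$h_m=h-\frac{E_0[h\ell_m]}{E_0[h^\circ\ell_m]}\,h^\circ.$$
Then $E_0[h_m\ell_m]=0$ and $h_m\to h$ uniformly. This proves (7) for $k=1,2$.

### D.3. Level 0

Take $h_m=h^\circ$, so that $\dot\eta=-1$. The likelihood ratio of the $i$th loss is
$$1+u_i=E\Big[\prod_j\big(1+\tau\epsilon h^\circ(X_j)\big)\,\Big|\,Y_i\Big],$$
where the product runs over the $m$ summands of $Y_i$. The terms of degree at least two in the product have mean zero. Their sum has second moment at most $(1+C\epsilon^2)^m-1-Cm\epsilon^2=O(n^{-2})$, where $C$ may depend on $\tau$.

For the linear terms, we use Lemma 3. Under $\widetilde G_0$, the function $h^\circ$ is orthogonal to $1$ and $x$. Under $G_0$, the same is true of $h^\circ-(x-\mu_0)/\sigma_0^2$. Therefore
$$u_i=\tau\epsilon\,\frac{Y_i-\mu_m}{\sigma_0^2}\,I(Y_i\text{ is untwisted})+u_i',$$
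where the $u_i'$ are independent and centered, with $\max_iE[u_i'^2]=o(1/n)$.

The variables $(Y_i-\mu_m)/\sqrt m$ for untwisted losses have bounded fourth moments, and $n\to\infty$. So $\max_i|u_i|\to0$ and $\sum_iu_i^2\to\tau^2(1-\delta)/\sigma_0^2$ in probability. Expanding $\sum_i\ln(1+u_i)$ gives (18) with
$$W_m=\epsilon\sum_{i>\delta N}\frac{X_i-\mu_0}{\sigma_0^2},\qquad\mathcal J=\frac{1-\delta}{\sigma_0^2}.$$
Thus $\dot\eta^2/\mathcal J=v_0$, which proves (7) for $k=0$.

### D.4. Attainment

Take any level-$k$ local alternative, and let $W_m$ be as in (20). Under $G_0$, (16) and (17) show that $(\widehat\eta_{\mathrm{PE}_k}-\eta_m)/\varsigma_k$ and $W_m$ are jointly asymptotically normal. Their limiting covariance is $-E_0[hx]$ for $k=0$. For $k=1,2$, it is $-E_0[hr_k]=-E_0[h\psi_k]$, because $E_0[h\Phi_k]=0$. In each case it equals $\dot\eta$.

Le Cam's third lemma (van der Vaart 1998, Example 6.7) states that under the alternative the limiting mean shifts by this covariance, while the variance is unchanged. By (19), the shift cancels the change in the EC, so
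$$\frac{\widehat\eta_{\mathrm{PE}_k}-\eta^{(m)}}{\varsigma_k}\Rightarrow N(0,v_k)\quad\text{under }P^{(m)}.$$
For $\mathrm{PE}_k$, every probability on the left of (7) therefore converges to $P(|N(0,1)|>y)$, and equality holds. □
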